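# A short proof of the replica-symmetric formula for restricted Boltzmann machines in the teacher–student setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Thériault, Tosello and Tantari used the replica method to obtain the free entropy, saddle-point equations and critical load of a restricted Boltzmann machine (RBM) trained on data from another RBM. We prove their result without replicas, by adding the examples one at a time. The free entropy formula holds for arbitrary temperatures and numbers of hidden units under an explicit assumption of replica symmetry, which takes the place of their replica-symmetric approximation. On the Nishimori line, where they predicted the formula to be exact, we prove it unconditionally for every centered prior with a finite covariance. The critical load follows from a single derivative. For independent patterns on the Nishimori line, we also prove without an ansatz that the free entropy factorizes over the hidden units.

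## 1. Introduction

A restricted Boltzmann machine (RBM) (Hinton, 2002; Smolensky, 1986) couples a visible layer $\sigma\in\{\pm1\}^N$ to a hidden layer $\tau\in\{\pm1\}^P$. Its weight matrix $\xi$ has columns $\xi_i\in\mathbb R^P$, and its rows are called patterns. At inverse temperature $\beta$, the density of the visible layer with respect to the uniform distribution is

$$
\ell_\xi(\sigma)=Z_\beta(\xi)^{-1}\,\mathbb E_\tau\exp\Big(\frac{\beta}{\sqrt N}\sum_i\sigma_i\,\tau\cdot\xi_i\Big),\qquad 
Z_\beta(\xi)=\mathbb E_\tau\prod_i\cosh\frac{\beta\,\tau\cdot\xi_i}{\sqrt N},\tag{1}
$$

where $\tau$ is uniform. In the *teacher–student setting*, one RBM generates $M=\alpha N$ examples and another samples its weights from the resulting posterior.

Early studies computed the student's performance for one or two hidden units (Barra, Genovese, Sollich, & Tantari, 2017; Hou, Wong, & Huang, 2019; Huang & Toyoizumi, 2016). Thériault, Tosello, and Tantari (2025) treated any finite number of correlated patterns. Their main result is a formula for the free entropy, with its saddle-point equations and critical load (their Eqs. (6), (14) and (18)). They derive it within the replica-symmetric (RS) approximation and expect it to be exact on the *Nishimori line*, where the student uses the teacher's temperature, width and prior. The derivation uses a Fourier representation of the overlaps, a Hubbard–Stratonovich transformation with possibly imaginary coefficients, and a continuation to zero replicas.

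We know of no earlier rigorous proof. Xu, Krzakala, and Zdeborová (2025) justify the large-$N$ expansion of Eq. (1), but study likelihood maximization. The closest theorems concern Bayes-optimal low-rank estimation in Gaussian noise (Chen, Mourrat, & Xia, 2022; Miolane, 2017; Reeves, 2020). They use cavity or adaptive interpolation arguments, or a selection principle for viscosity solutions. Concentration of the overlap matrix requires separate thermal and quenched estimates (Barbier, 2021; Chen & Issa, 2025). Applying these results here would further require a universality argument for binary data and control of the dependence between hidden units and patterns.

In this work, we give a direct proof based on three observations.

- When the overlaps concentrate, a new example sees the posterior only through its mean and self-overlap. This follows from a second moment computation.
- Taking the load as time gives a first-order equation for the free entropy. It involves no hidden-layer overlaps, and on the Nishimori line its nonlinearity is convex.
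- On the Nishimori line, the whole overlap matrix concentrates because a wrong likelihood rarely exceeds the true one by much. This replaces the usual fluctuation estimates by Markov's inequality.

Adding one example is the classical cavity step for perceptrons (Mézard, 1989; Talagrand, 2011). The Hamilton–Jacobi viewpoint comes from Guerra (2001) and Mourrat (2020), and Chen and Mourrat (2026) recently considered it for perceptrons. The principle that differentiability of the free entropy forces overlap concentration was established for Gaussian models by Chen and Issa (2025), with a different proof.

Section 2 defines the model. Section 3.1 states the theorem, and Sections 3.2 and 3.3 apply it to uncorrelated and uniformly correlated patterns. The proofs are in the Appendices.

## 2. Model

We write $a\cdot b$ for the entrywise scalar product, $|a|$ for its norm, and $Q(x,x')=\frac1N\sum_i x_ix_i'^{\,T}$ for the overlap matrix. Constants $C$ do not depend on $N$.

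The teacher has $P^*$ hidden units and inverse temperature $\beta^*$. Its columns $\xi_i^*$ are i.i.d. and centered, with covariance $\mathcal Q$. Given $\xi^*$, the examples $\sigma^a$ are i.i.d. with the density $\ell^*$ given by Eq. (1) for the teacher.

The student's prior has i.i.d. centered columns with covariance $\Sigma$. Thériault et al. take $\Sigma=I$. Off the Nishimori line, we take the student's prior to be sub-Gaussian, which is necessary for their formula to be finite near zero field. This includes their binary and Gaussian priors.

Order parameters and their conjugates are triples $\theta=(m,s,q)$, where $m$ is $P^*\times P$, the $P\times P$ matrices $s,q$ are symmetric, and $q\succeq0$. We define

$$
[\hat\theta,\theta]=\hat m\cdot m+\tfrac12\hat s\cdot s-\tfrac12\hat q\cdot q,\qquad
\mathcal L_\theta(x;x^*,z)=x^{*T}mx+\tfrac12x^T(s-q)x+x^T\sqrt q\,z .
$$

The symbol $D$ denotes the gradient with respect to the pairing $[\cdot,\cdot]$, and $\nabla$ the ordinary gradient.

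A student with $k$ examples, in an external field $\eta=(\hat m,\hat s,\hat q)$, has partition function and free entropy

$$
\mathcal Z=\mathbb E_\xi\Big[\prod_{a\le k}\ell_\xi(\sigma^a)\,\exp\sum_i\mathcal L_\eta(\xi_i;\xi_i^*,z_i)\Big],\qquad
f_N(k/N,\eta)=\frac1N\mathbb E\log\mathcal Z,\tag{2}
$$

where the $z_i$ are independent standard Gaussian vectors. We interpolate $f_N(t,\eta)$ linearly in $t$. The goal is to compute $f=\lim_N f_N(\alpha,0)$. As in the formula of Thériault et al., the constant factor $2^{-NM}$ is omitted from $\mathcal Z$.

Off the Nishimori line, we only consider *admissible* fields, for which $\exp(\frac12x^T(\hat s-\hat q)x+\epsilon|x|^2)$ is integrable under the student's prior for some $\epsilon>0$.

Let $\langle\cdot\rangle$ be the Gibbs average of Eq. (2), and let $\xi^1,\xi^2$ be independent samples from it. The overlaps are

$$
\Theta=\big(Q(\xi^*,\xi^1),\,Q(\xi^1,\xi^1),\,Q(\xi^1,\xi^2)\big).
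$$

Convergence in probability and uniform integrability refer to $\mathbb E\langle\cdot\rangle$.

## 3. Results and discussion

### 3.1. Free entropy and saddle-point equations

Define two distributions on the hidden layers,

$$
\rho^*(\tau^*)\propto e^{\frac12\beta^{*2}\tau^{*T}\mathcal Q\tau^*},\qquad \rho_s(\tau)\propto e^{\frac12\beta^2\tau^Ts\tau}.
$$

Let $x^*$ and $x$ be columns drawn from the two priors, let $\tau^*\sim\rho^*$, and let $z$ be standard Gaussian, all independent. Set

$$
W_\theta=\sum_\tau\rho_s(\tau)\exp\Big(\beta^*\beta\,\tau^{*T}m\tau+\beta\,\tau^T\sqrt q\,z-\tfrac12\beta^2\tau^Tq\tau\Big),
$$

$$
\psi^O(\theta)=\mathbb E\log W_\theta,\qquad \psi^C(\hat\theta)=\mathbb E\log\mathbb E_x\,e^{\mathcal L_{\hat\theta}(x;x^*,z)} .
$$

The RS functional is

$$
\Phi(\theta,\hat\theta)=\psi^C(\hat\theta)+\alpha\,\psi^O(\theta)-[\hat\theta,\theta].\tag{3}
$$

Its stationarity conditions are $\theta=D\psi^C(\hat\theta)$ and $\hat\theta=\alpha D\psi^O(\theta)$. With $\langle\cdot\rangle_C$ and $\langle\cdot\rangle_O$ the Gibbs averages in $\psi^C$ and $\psi^O$, they read (Appendix A)

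$$
\begin{aligned}
m&=\mathbb E\,x^*\langle x\rangle_C^T, &\hat m&=\alpha\beta^*\beta\;\mathbb E\,\tau^*\langle\tau\rangle_O^T,\\
s&=\mathbb E\langle xx^T\rangle_C, &\hat s&=\alpha\beta^2\big(\mathbb E\langle\tau\tau^T\rangle_O-\mathbb E_{\rho_s}\tau\tau^T\big),\\
q&=\mathbb E\langle x\rangle_C\langle x\rangle_C^T,\qquad &\hat q&=\alpha\beta^2\;\mathbb E\langle\tau\rangle_O\langle\tau\rangle_O^T .
\end{aligned}\tag{4}
$$

These are Eqs. (6) and (14) of Thériault et al. We have written their Gaussian field of covariance $q$ as $\sqrt q\,z$. They omit the diagonal of $\hat s$, which vanishes at every solution.

Off the Nishimori line, they offer Eq. (3) only as the value of $f$ under replica symmetry. We give that hypothesis its usual probabilistic meaning, namely that the overlaps do not fluctuate (see Agliari, Barra, & Tirozzi, 2019).

**Assumption RS.** There is a relatively open set $\Omega$ of pairs $(t,\eta)$, with $t\ge0$ and $\eta$ admissible, that has the following properties.

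- At each point of $\Omega$, for $|k-tN|\le1$, the overlaps converge in probability to a deterministic $C^1$ function $\theta(t,\eta)$. The variables $|\xi_1|^2$ are uniformly integrable over $N$ and $\Omega$, which is automatic for bounded priors.
- $\Omega$ contains a trajectory $(t,\eta(t))_{0\le t<\alpha}$ of $\dot\eta=-D\psi^O(\theta(t,\eta))$ with $\eta(t)\to0$ as $t\to\alpha$.

The second item specifies where replica symmetry is needed: near a path along which the field is traded for examples. The endpoint is excluded because, for symmetric priors, a nonzero $m$ requires a symmetry-breaking field.

**Theorem.**

**(a) RS free entropy.** *For any $\beta,\beta^*,P,P^*$ and $\mathcal Q$, Assumption RS implies that $f$ exists and equals $\Phi(\theta,\hat\theta)$ at a solution of Eqs. (4). The triple $\theta$ is the limit of the overlaps as $N\to\infty$ and then $t\to\alpha$ along the trajectory.*

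**(b) Exactness.** *On the Nishimori line, without Assumption RS, $f$ exists and*

$$
f=\max\big\{\Phi(\theta,\hat\theta):\ \theta=(q,\mathcal Q,q)\text{ and }\hat\theta=(\hat q,0,\hat q)\text{ solve Eqs. (4)}\big\}.\tag{5}
$$

*For almost every $h\succ0$, the overlaps at load $\alpha$ in the field $(h,0,h)$ converge to a deterministic $(q_h,\mathcal Q,q_h)$. Every limit point of $q_h$ as $h\to0$ gives a maximizer in Eq. (5).*

**(c) Critical load.** *The paramagnetic point $\theta=(0,\Sigma,0)$, $\hat\theta=0$ solves Eqs. (4). Let $\mathcal R$ and $\mathcal R'$ be the covariances of $\rho^*$ and $\rho_\Sigma$. For a sub-Gaussian student prior, this point is linearly unstable in $m$ under iteration of Eqs. (4) exactly when $\alpha$ exceeds*

$$
\alpha_{\rm crit}=\frac1{(\beta^*\beta)^2\,\lambda_{\max}(\mathcal Q\mathcal R)\,\lambda_{\max}(\Sigma\mathcal R')},\tag{6}
$$

*and it is marginal at equality.*

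For $\Sigma=I$ we have $\mathcal R'=I$, so Eq. (6) becomes Eq. (18) of Thériault et al. and does not depend on $P$.

Only part (a) is conditional. We do not claim that replica symmetry always holds off the Nishimori line, where Thériault et al. themselves expect corrections.

### 3.2. Learning uncorrelated patterns

Suppose that both priors have i.i.d. uniform binary or standard Gaussian entries. If all order parameters are diagonal, then $\langle\cdot\rangle_C$ and $\langle\cdot\rangle_O$ are product measures. The off-diagonal entries in Eqs. (4) vanish by independence and symmetry. The equations therefore split into $\min(P,P^*)$ copies of the system with $P=P^*=1$, and $(P-P^*)_+$ copies of that system with $m=0$. This is the permutation symmetry breaking solution of Thériault et al.

On the Nishimori line, we can show that no other solution in Eq. (5) does better.

**Corollary.** *On the Nishimori line, suppose that the entries of $\xi^*$ are i.i.d. with unit variance. Then the free entropy with $P$ hidden units satisfies $f^{(P)}=Pf^{(1)}$. The maximum in Eq. (5) is attained at $(q_1I,\hat q_1I)$, where $(q_1,\hat q_1)$ is any maximizer for one hidden unit.*

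This proves, at the level of the free entropy and its optimizer, the factorization conjectured by Barra et al. (2017). Related reductions to rank one for symmetric models appear in Barbier, Ko, and Rahman (2024) and Morsi and Rahman (2026).

### 3.3. Learning uniformly correlated patterns

Let $\mathcal Q$ have unit diagonal and off-diagonal entries $c\in[0,1)$. By exchangeability, $\mathcal R$ has the same form, with some entry $d$. The weight $\rho^*$ is nondecreasing in $(\sum_\mu\tau^*_\mu)^2$, so it does not lower the mean of this variable, and hence $d\ge0$. The constant vector is then a top eigenvector of both matrices, and

$$
\lambda_{\max}(\mathcal Q\mathcal R)=\big(1+(P^*-1)c\big)\big(1+(P^*-1)d\big),
$$

which is their Eq. (24). By Eq. (6), a student that matches the teacher's correlated prior and hyperparameters gains this factor twice.

## 4. Conclusion

The RS formula can be obtained from the contribution of a single example, integrated over the load. This proves it under replica symmetry for general hyperparameters, and unconditionally on the Nishimori line. Determining where replica symmetry holds for a mismatched student remains open. Our concentration argument uses the fact that the student's likelihood is the true one, so that question needs a further idea.

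## Appendix A. Derivatives and standard tools

Gaussian integration by parts gives $\nabla_q\,\mathbb E\,g(\sqrt q z)=\frac12\mathbb E\nabla^2g(\sqrt qz)$. When $g$ is a log partition function, $\nabla^2g=\langle xx^T\rangle-\langle x\rangle\langle x\rangle^T$. The first term cancels the derivative of $-\frac12x^Tqx$, leaving $-\frac12\mathbb E\langle x\rangle\langle x\rangle^T$. Derivatives in $m$ and $s$ are immediate. This gives Eqs. (4), as well as the first identity in

$$
Df_N=\mathbb E\langle\Theta\rangle,\qquad \partial_tf_N=\mathbb E\log\langle\ell_\xi(\sigma^{k+1})\rangle,\qquad f_N(0,\cdot)=\psi^C .\tag{A.1}
$$

The first identity is interpolated linearly between integer $k$. The other two follow from Eq. (2), with $\partial_t$ the right derivative and $k=\lfloor tN\rfloor$. For admissible fields, Gibbs second moments grow at most quadratically in $(\xi^*,z)$, which justifies differentiation.

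We also use two standard facts.

**(G) Gaussian channels** (Payaró & Palomar, 2009; Reeves, Pfister, & Dytso, 2018). Let $x,x^*$ be i.i.d. square-integrable vectors. The function $\chi(h)=\mathbb E\log\mathbb E_x\exp\mathcal L_{(h,0,h)}(x;x^*,z)$ is convex and $C^1$ on $h\succeq0$. The matrix $2\nabla\chi=\mathbb E\langle x\rangle\langle x\rangle^T$ lies between $0$ and $\mathbb E\,xx^T$, and is nondecreasing in $h$ for the order $\preceq$. These statements are usually made for the mutual information $\frac12h\cdot\mathbb E\,xx^T-\chi(h)$.

**(T) Convex concentration** (Boucheron, Lugosi, & Massart, 2013; Talagrand, 1996). Let $X$ have independent coordinates, each either in $[-1,1]$ or Gaussian with unit variance. If $G$ is convex and $K$-Lipschitz, then $\mathbb E\,e^{\lambda(G(X)-\mathbb EG(X))}\le e^{C\lambda^2K^2}$ for all real $\lambda$. By the entropy inequality, any random vector $X'$ then satisfies

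$$
|\mathbb EG(X')-\mathbb EG(X)|\le CK\sqrt{\mathrm{KL}(X'\|X)} .
$$

## Appendix B. Adding one example

Eq. (1) is a mixture of product densities. Indeed, $\ell_x=\sum_\tau w_x(\tau)\,e_{x,\tau}$, where

$$
w_x(\tau)\propto\prod_i\cosh\frac{\beta\,\tau\cdot x_i}{\sqrt N},\qquad 
e_{x,\tau}(\sigma)=\prod_i\Big(1+\sigma_i\tanh\frac{\beta\,\tau\cdot x_i}{\sqrt N}\Big).
$$

In particular, given $\xi^*$ and the teacher's hidden layer $\tau^*$, the entries of an example are independent with means $\tanh(\beta^*\tau^*\cdot\xi_i^*/\sqrt N)$.

**Lemma 1.** *We have $|\partial_tf_N|\le C(1+\mathbb E\langle|\xi_1|^2\rangle)$. If $|\xi_1|^2$ is uniformly integrable and $\Theta$ converges in probability to a deterministic $\theta$, then $\partial_tf_N\to\psi^O(\theta)$.*

*Proof.* Write $\sigma=\sigma^{k+1}$. Since $1\le Z_\beta(\xi)\le e^{C|\xi|^2/N}$ and the numerator in Eq. (1) is at least $1$,

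$$
-\frac{C\langle|\xi|^2\rangle}N\le\log\langle\ell_\xi(\sigma)\rangle\le\frac C{\sqrt N}\Big|\sum_i\sigma_i\xi_i^*\Big|+\log_+\frac{\langle\ell_\xi(\sigma)\rangle}{\ell^*(\sigma)} .
$$

The last ratio has mean one, so its $\log_+$ has an exponential tail. The vector $N^{-1/2}\sum_i\sigma_i\xi_i^*$ is its conditional mean given $(\xi^*,\tau^*)$, of norm at most $C|\xi^*|^2/N$, plus a term bounded in $L^2$. This proves the first claim. Under the hypotheses of the second, it also shows that $\log\langle\ell_\xi(\sigma)\rangle$ is uniformly integrable. It remains to prove that $\langle\ell_\xi(\sigma)\rangle\to W_\theta$ in law.

Let $\bar\xi=\langle\xi\rangle$. Uniform integrability gives $\Theta\to\theta$ and $\max_i|\xi_i|^2/N\to0$ in $L^1$. By Jensen's inequality,

$$
Q(\xi^*,\bar\xi)\to m,\qquad Q(\xi,\bar\xi)\to q,\qquad Q(\bar\xi,\bar\xi)\to q .
$$

Call an array $x$ *regular* if $|x|^2\le KN$ and $\max_i|x_i|^2\le\epsilon_NN$. For $K$ large and $\epsilon_N\to0$ slowly enough, $\xi,\bar\xi,\xi^*$ are regular with probability tending to one. Expanding $\log\cosh$ shows that $w_\xi\to\rho_s$, and that the teacher's mixture weights tend to $\rho^*$.

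Let $\mathbb E_0$ average over a uniform $\sigma$. Uniformly over regular $x,x'$,

$$
\mathbb E_0[e_{x,\tau}e_{x',\tau}]=\prod_i\Big(1+\tanh\frac{\beta\tau\cdot x_i}{\sqrt N}\tanh\frac{\beta\tau\cdot x'_i}{\sqrt N}\Big)=e^{\beta^2\tau^TQ(x,x')\tau}+o(1).\tag{B.1}
$$

Expanding the square therefore gives, in probability,

$$
\mathbb E_0\big(\langle e_{\xi,\tau}\mathbf 1_{\xi\text{ regular}}\rangle-e_{\bar\xi,\tau}\big)^2\longrightarrow(1-2+1)\,e^{\beta^2\tau^Tq\tau}=0 .
$$

Since every $e_{x,\tau}$ is a probability density, it follows that

$$
\mathbb E_0\Big|\langle\ell_\xi\rangle-\sum_\tau\rho_s(\tau)e_{\bar\xi,\tau}\Big|\to0
$$

in probability. Eq. (B.1) for the teacher bounds $\mathbb E_0\ell^{*2}$ when $\xi^*$ is regular. By Cauchy–Schwarz, events of vanishing uniform probability then have vanishing probability under the teacher. So the same difference tends to zero in probability for the actual example $\sigma$.

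Finally, put $U=N^{-1/2}\sum_i\sigma_i\bar\xi_i$. Then

$$
e_{\bar\xi,\tau}(\sigma)=\exp\big(\beta\,\tau\cdot U-\tfrac12\beta^2\tau^Tq\tau+o_{\mathbb P}(1)\big).
$$

Given $(\xi^*,\bar\xi,\tau^*)$, the vector $U$ is a sum of independent, uniformly small terms. Its mean tends to $\beta^*m^T\tau^*$ and its covariance to $q$. The central limit theorem gives $U\to\beta^*m^T\tau^*+\sqrt q\,z$ in law, as required. ∎

*Remark.* The formal replica statement is also recovered directly, although we never use it. For $n$ regular arrays with RS overlaps $\theta$, the product computation in Eq. (B.1) gives

$$
\mathbb E_0\Big[\ell^*\prod_{b\le n}\ell_{\xi^b}\Big]\to\mathbb E\exp\Big(\beta^*\beta\sum_b\tau^{*T}m\tau^b+\beta^2\sum_{b<b'}\tau^{bT}q\tau^{b'}\Big)=\mathbb E\,W_\theta^n,
$$

with independent $\tau^b\sim\rho_s$. The replicated RS action is thus

$$
\log\mathbb E(\mathbb E_xe^{\mathcal L_{\hat\theta}})^n+\alpha\log\mathbb EW_\theta^n-n\,\hat m\cdot m-\tfrac n2\hat s\cdot s-\tbinom n2\hat q\cdot q,
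$$

and its derivative at $n=0$ is $\Phi$.

## Appendix C. RS free entropy

We prove part (a). By Eq. (A.1) and Lemma 1, $Df_N\to\theta$ and $\partial_tf_N\to\psi^O(\theta)$, pointwise and boundedly on $\Omega$. Integrating along segments shows that, on each ball in $\Omega$, there is a function $F$ with

$$
DF=\theta,\qquad\partial_tF=\psi^O(\theta).
$$

Since $\theta$ and $\psi^O$ are $C^1$, the function $F$ is $C^2$. At a given point, put $w=D\psi^O(\theta)$. For any field direction $\zeta$, symmetry of second derivatives gives

$$
[\partial_t\theta,\zeta]=\partial_\zeta\partial_tF=[w,\partial_\zeta\theta]=[\partial_w\theta,\zeta].
$$

Hence $\partial_t\theta=\partial_w\theta$, and this extends to the boundary points of $\Omega$ by continuity.

It follows that $\theta$ is constant along the trajectory $\dot\eta=-w$. The trajectory is therefore the segment $\eta(t)=(1-t/\alpha)\hat\theta$, with $\hat\theta=\alpha D\psi^O(\theta)$. At $t=0$, Eq. (A.1) gives $\theta=D\psi^C(\hat\theta)$. These are Eqs. (4). Finally, dominated convergence gives

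$$
f_N(\alpha,0)=\psi^C(\hat\theta)+\int_0^\alpha\Big(\partial_tf_N-\frac1\alpha[\hat\theta,Df_N]\Big)(t,\eta(t))\,dt\longrightarrow\Phi(\theta,\hat\theta).\qquad∎
$$

## Appendix D. Overlap concentration on the Nishimori line

In Appendices D and E, the student matches the teacher and the field is $(h,0,h)$. We write $f_N(t,h)$ for the free entropy and set

$$
u(h)=\psi^C(h,0,h),\qquad v(q)=\psi^O(q,\mathcal Q,q),\qquad\varphi(q,h)=u(h)+\alpha v(q)-\tfrac12q\cdot h .
$$

In the notation of (G), $u=\chi$ for the pattern prior and $v(q)=\chi(\beta^2q)$ for $\rho^*$. Both are thus convex, nondecreasing, Lipschitz and $C^1$.

The field amounts to observing $y_i=\sqrt h\,\xi_i^*+z_i$, since $\mathcal L_{(h,0,h)}=y_i^T\sqrt h\,\xi_i-\frac12\xi_i^Th\xi_i$. Thus $\mathcal Z$ is the density of the data $X=(\sigma^1,\dots,\sigma^k,y)$ with respect to uniform examples and standard Gaussian $y$. Moreover, $\langle\cdot\rangle$ is the law of $\xi^*$ given $X$, so $\xi^*,\xi^1,\xi^2$ are exchangeable. This is the Nishimori identity. It makes $|\xi_1|^2$ uniformly integrable.

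Applied to $\langle\cdot\rangle_C$ and $\langle\cdot\rangle_O$, the same identity reduces Eqs. (4), for the triples in Eq. (5), to

$$
q=2\nabla u(\hat q),\qquad\hat q=2\alpha\nabla v(q).\tag{D.1}
$$

For these triples, $\Phi=\varphi(q,\hat q)$.

The slope $\partial_tf_N=N\log2-H(\sigma^{k+1}\mid X)$ is nondecreasing in $k$, because the examples are exchangeable and conditioning reduces the entropy $H$. So $f_N$ is convex in $t$. The $f_N$ are also uniformly Lipschitz: in $t$ by Lemma 1, and in $h$ by (G) applied to the posterior given the examples. Fix a subsequence along which $f_N\to F$ locally uniformly. Note that $F(0,\cdot)=u$.

**Lemma 2.** *For $t>0$ and $k=\lfloor tN\rfloor$, we have $\mathbb E|\log\mathcal Z-\mathbb E\log\mathcal Z|=o(N)$.*

*Proof.* Let $\omega=(\xi^*,\tau^{*1},\dots,\tau^{*k})$ be the teacher's latent variables. Let $(\omega',X')$ be an independent copy of $(\omega,X)$, and put $r=\max(|\xi^*|,|\xi^{*\prime}|)$.

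Define $G$ as $\log\mathcal Z$ with the integral restricted to $|\xi|\le r$. By Eq. (1), it is the logarithm of a mixture of exponentials of linear forms in the data, each of norm at most $Cr$. It is therefore convex and $Cr$-Lipschitz.

Given $X$, the variable $\langle\mathbf 1_{|\xi|\le|\xi^*|}\rangle$ is a distribution function evaluated at a sample of its own distribution. It thus stochastically dominates a uniform variable on $[0,1]$, so

$$
\mathbb E|\log\mathcal Z(X)-G(X)|\le1 .
$$

The same holds for $X'$.

The function $G$ is invariant under permutations of the sites and of the examples, so we may relabel $\omega'$. By the law of large numbers, the empirical law of the $\xi_i^*$ tends to the prior in quadratic Wasserstein distance, and that of the $\tau^{*a}$ tends to $\rho^*$. After relabeling, $\sum_i|\xi_i^*-\xi_i^{*\prime}|^2$ and $\sum_a|\tau^{*a}-\tau^{*a\prime}|^2$ are therefore $o(N)$ in probability.

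Given $(\omega,\omega')$, both data sets have independent coordinates. Two spins in fields $b,b'$ have relative entropy at most $\frac12(b-b')^2$, as do two unit Gaussians with means $b,b'$. The relative entropy between the two conditional laws thus satisfies

$$
\mathrm{KL}\le C\sum_i|\xi_i^*-\xi_i^{*\prime}|^2+\frac{Cr^2}N\sum_a|\tau^{*a}-\tau^{*a\prime}|^2 .
$$

Divided by $N$, this tends to zero in probability and is dominated by the uniformly integrable variable $Cr^2/N$. So $\mathbb E\,\mathrm{KL}=o(N)$. Applying (T) conditionally, and then Cauchy–Schwarz, gives

$$
\mathbb E|\log\mathcal Z(X)-\log\mathcal Z(X')|\le2+C\,\mathbb E\big[r(1+\sqrt{\mathrm{KL}})\big]=o(N).
$$

Jensen's inequality concludes the proof. ∎

**Lemma 3.** *Let $t>0$ and $h\succ0$. Suppose that a symmetric matrix $q$ satisfies*

$$
F(t,g)\le F(t,h)+\tfrac12q\cdot(g-h)+o(|g-h|)\qquad\text{as }g\to h.
$$

*Then, for $k=\lfloor tN\rfloor$ and field $h$, we have $\Theta\to(q,\mathcal Q,q)$ in probability along the subsequence. Moreover, $q\succeq0$ and*

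$$
F(t',h)\ge F(t,h)+(t'-t)\,v(q)\qquad\text{for all }t'\ge0.\tag{D.2}
$$

*Proof.* Let $\lambda$ be any $P\times P$ matrix, not necessarily symmetric. Let $X^\lambda$ be the data with $y_i$ replaced by $y_i+h^{-1/2}\lambda^T\xi_i^*$. Then

$$
\big\langle e^{N\lambda\cdot Q(\xi^*,\xi)}\big\rangle=\mathcal Z(X^\lambda)/\mathcal Z(X).
$$

The modified observations are $B\xi_i^*+z_i$, with $B=h^{1/2}+h^{-1/2}\lambda^T$. Up to a rotation, they are the observations of the matched model with field

$$
h^\lambda=B^TB=h+\lambda+\lambda^T+\lambda h^{-1}\lambda^T .
$$

Let $\mathcal Z^\lambda$ be the true density of $X^\lambda$. The ratio $\mathcal Z(X^\lambda)/\mathcal Z^\lambda(X^\lambda)$ has mean one. By Markov's inequality, it is at most $N$ with probability tending to one. Applying Lemma 2 at $h^\lambda$ and at $h$, we get

$$
\frac1N\log\big\langle e^{N\lambda\cdot(Q(\xi^*,\xi)-q)}\big\rangle\le F(t,h^\lambda)-F(t,h)-\lambda\cdot q+o_{\mathbb P}(1)\le o(|\lambda|)+o_{\mathbb P}(1).
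$$

Given $\delta>0$, take $\lambda$ with a single nonzero entry $\pm\kappa$, where $\kappa$ is so small that the term $o(|\lambda|)$ is at most $\kappa\delta/2$. By Chernoff's bound, the Gibbs probability that the corresponding entry of $\pm(Q(\xi^*,\xi)-q)$ exceeds $\delta$ is at most $\exp N(-\kappa\delta/2+o_{\mathbb P}(1))$. Hence $Q(\xi^*,\xi)\to q$.

The Nishimori identity and the law of large numbers give $\Theta\to(q,\mathcal Q,q)$. Also, $q=\lim\mathbb E\,Q(\bar\xi,\bar\xi)\succeq0$. Lemma 1 now gives $\partial_tf_N(t,h)\to v(q)$, and Eq. (D.2) follows from convexity in $t$. ∎

## Appendix E. Free entropy on the Nishimori line

We prove part (b) by showing that

$$
F(\alpha,h)=\max_{0\preceq p\preceq\mathcal Q}\Big\{\tfrac12p\cdot h+\inf_{g\succeq0}\varphi(p,g)\Big\}.\tag{E.1}
$$

This is a formula of Hopf type (Bardi & Evans, 1984), which we verify directly. The maximum exists by upper semicontinuity. Both sides are Lipschitz in $h$, so we may assume $h\succ0$.

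**Lower bound.** By Rademacher's theorem, $F$ is differentiable almost everywhere. At such points, Eq. (D.2) gives $\partial_tF=v(2\nabla F)$. Fix $p\succeq0$ and put $\hat p=2\alpha\nabla v(p)\succeq0$. By convexity of $v$,

$$
\partial_tF-\frac1\alpha\hat p\cdot\nabla F\ge v(p)-\frac1{2\alpha}p\cdot\hat p\qquad\text{almost everywhere}.
$$

Integrate along the segment $t\mapsto(t,h+(1-t/\alpha)\hat p)$. For almost every $h$ by Fubini's theorem, and then for all $h\succeq0$ by continuity,

$$
F(\alpha,h)\ge\tfrac12p\cdot h+\varphi(p,h+\hat p).\tag{E.2}
$$

This implies the lower bound in Eq. (E.1).

**Upper bound.** For $\epsilon>0$ and $0\le t\le\alpha$, define

$$
b(t,g)=\max_{p\succeq0}\Big\{\tfrac12p\cdot(g-h)-(\alpha-t)v(p)-\epsilon|p|^2\Big\}.
$$

The maximizer $p$ is unique by strong concavity. So $b$ is $C^1$, with $\nabla b=p/2$ and $\partial_tb=v(p)$. The choice $p=g/(4\epsilon)$ shows that $b$ grows quadratically in $g\succeq0$. Therefore

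$$
V(t,g)=F(t,g)-b(t,g)-\epsilon t-\epsilon\operatorname{tr}g^{-1}
$$

attains its maximum over $0\le t\le\alpha$ and $g\succ0$, at some point $(t,g)$.

Suppose that $t>0$. By maximality in $g$, Lemma 3 applies at $(t,g)$ with $q=p-2\epsilon g^{-2}$. Maximality in $t$ and Eq. (D.2) give

$$
v(p)+\epsilon\le\liminf_{t'\uparrow t}\frac{F(t,g)-F(t',g)}{t-t'}\le v(q).
$$

This is impossible, because $0\preceq q\preceq p$ and $v$ is nondecreasing.

Hence $t=0$. Since $V(\alpha,h)\le V(0,g)$ and $b(\alpha,h)=0$, every $p\succeq0$ satisfies

$$
F(\alpha,h)-\epsilon(\alpha+\operatorname{tr}h^{-1})\le u(g)-b(0,g)\le\tfrac12p\cdot h+\varphi(p,g)+\epsilon|p|^2 .
$$

Choose $p=2\nabla u(g)$. Then $0\preceq p\preceq\mathcal Q$, and $g$ minimizes the convex function $\varphi(p,\cdot)$. Letting $\epsilon\to0$ proves Eq. (E.1). Its right-hand side does not depend on the subsequence, so the whole sequence $f_N$ converges.

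**Saddle points.** Let $h\succ0$, and let $p$ be a maximizer in Eq. (E.1). Comparison with Eq. (E.2) shows that the interior point $h+\hat p$ minimizes $\varphi(p,\cdot)$. Thus

$$
p=2\nabla u(h+\hat p),\qquad\hat p=2\alpha\nabla v(p),\qquad F(\alpha,h)=\tfrac12p\cdot h+\varphi(p,h+\hat p).
$$

As $h\to0$, every limit point of the bounded family $(p,\hat p)$ solves Eq. (D.1) and has value $f$. By Eq. (E.2) at $h=0$, no solution has a larger value. This proves Eq. (5).

Finally, $p/2$ is a subgradient of $F(\alpha,\cdot)$ at $h$. For almost every $h$ it is the gradient, and Lemma 3 shows that the overlaps converge to $(p,\mathcal Q,p)$. ∎

## Appendix F. Critical load

We prove part (c). The priors, $\rho^*$ and $\rho_\Sigma$ are centered, so the paramagnetic point solves Eqs. (4).

When $\hat m=0$, the average $\langle x\rangle_C$ is independent of $x^*$. So $\mathbb E\,x^*\langle x\rangle_C^T$ vanishes for all $\hat s,\hat q$. At $\hat\theta=0$, a perturbation $\hat m$ changes $\langle x\rangle_C$ by $\Sigma\hat m^Tx^*$ to first order. The equation for $m$ therefore linearizes to $m=\mathcal Q\hat m\Sigma$.

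The same argument for the hidden units gives $\hat m=\alpha(\beta^*\beta)^2\,\mathcal R\,m\,\mathcal R'$. One linearized iteration is thus

$$
m\longmapsto\alpha(\beta^*\beta)^2\,(\mathcal Q\mathcal R)\,m\,(\mathcal R'\Sigma).
$$

A product of two positive semidefinite matrices has nonnegative eigenvalues. The spectral radius of this map is therefore $\alpha/\alpha_{\rm crit}$. ∎

## Appendix G. Free entropy in the absence of correlations

We prove the Corollary. In (G), suppose that $x$ has i.i.d. centered coordinates, and let $\chi_1$ be the corresponding scalar function. For $h\succeq0$ with eigenvalues $h_j$, let $h\wedge r$ be the matrix with these eigenvalues capped at $r$.

Since $h\wedge r\preceq rI$, we have $\nabla\chi(h\wedge r)\preceq\nabla\chi(rI)=\chi_1'(r)I$. The derivative of $h\wedge r$ in $r$ is the projection onto the eigenspaces with $h_j>r$. Hence

$$
\chi(h)=\int_0^\infty\frac d{dr}\chi(h\wedge r)\,dr\le\int_0^\infty\chi_1'(r)\,\#\{j:h_j>r\}\,dr=\sum_j\chi_1(h_j).
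$$

This applies to both $u$ and $v$, because $\rho^*$ is uniform when $\mathcal Q=I$.

In Eq. (E.1) at $h=0$, restrict the infimum to matrices $g$ that are diagonal in an eigenbasis of $p$. Then $\varphi(p,g)\le\sum_j\varphi_1(p_j,g_j)$, where $\varphi_1$ is the function $\varphi$ for one hidden unit. Therefore $f^{(P)}\le Pf^{(1)}$. Conversely, $(q_1I,\hat q_1I)$ solves Eq. (D.1) and has value $Pf^{(1)}$. ∎

## References

Agliari, E., Barra, A., & Tirozzi, B. (2019). Free energies of Boltzmann machines: self-averaging, annealed and replica symmetric approximations in the thermodynamic limit. arXiv:1810.11075.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Information and Inference*, 10. arXiv:1904.02808.

Barbier, J., Ko, J., & Rahman, A. A. (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.

Bardi, M., & Evans, L. C. (1984). On Hopf's formulas for solutions of Hamilton–Jacobi equations. *Nonlinear Analysis*, 8.

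Barra, A., Genovese, G., Sollich, P., & Tantari, D. (2017). Phase transitions in restricted Boltzmann machines with generic priors. *Physical Review E*, 96.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, H.-B., & Issa, V. (2025). Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.

Chen, H.-B., & Mourrat, J.-C. (2026). On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

Chen, H.-B., Mourrat, J.-C., & Xia, J. (2022). Statistical inference of finite-rank tensors. arXiv:2104.05360.

Guerra, F. (2001). Sum rules for the free energy in the mean field spin glass model. *Fields Institute Communications*, 30.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14.

Hou, T., Wong, K. Y. M., & Huang, H. (2019). Minimal model of permutation symmetry in unsupervised learning. *Journal of Physics A*, 52.

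Huang, H., & Toyoizumi, T. (2016). Unsupervised feature learning from finite data by message passing: discontinuous versus continuous phase transition. *Physical Review E*, 94.

Mézard, M. (1989). The space of interactions in neural networks: Gardner's computation with the cavity method. *Journal of Physics A*, 22.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Morsi, R. H., & Rahman, A. A. (2026). Equivalence of fixed-rank and rank-one even-order symmetric tensor factorization. arXiv:2609.06971.

Mourrat, J.-C. (2020). Hamilton–Jacobi equations for finite-rank matrix inference. *Annals of Applied Probability*, 30. arXiv:1904.05294.

Payaró, M., & Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 55.

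Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE Journal on Selected Areas in Information Theory*, 1.

Reeves, G., Pfister, H. D., & Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE International Symposium on Information Theory*.

Smolensky, P. (1986). Information processing in dynamical systems: foundations of harmony theory. In *Parallel Distributed Processing*, Vol. 1. MIT Press.

Talagrand, M. (1996). A new look at independence. *Annals of Probability*, 24.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.

Thériault, R., Tosello, F., & Tantari, D. (2025). Modeling structured data learning with restricted Boltzmann machines in the teacher–student setting. *Neural Networks*. arXiv:2410.16150.

Xu, Y., Krzakala, F., & Zdeborová, L. (2025). Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.
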